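# Limits of dynamic programming for worst-case lot-sizing costs with budget uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of maximizing the holding and backlog cost of a fixed production plan over $n$ periods, when $k$ nested budgets limit the number of deviating demands and at most $\Gamma$ demands deviate overall. Malheiros, Pessoa, Poss and Subramanian give a dynamic program that is pseudo-polynomial in the costs and extends directly to nested budgets. When $k$ is part of the input, we prove that this problem and the associated min-max problem are $\mathcal{NP}$-hard, and that linear formulations of the worst-case cost may need $2^{\Omega(\sqrt n)}$ inequalities. We also show that the value function of the dynamic program can have $(n/k)^k$ linear pieces, and never has more than $n^{O(k\log 2\Gamma)}$. For one budget, or any fixed number of them, the problem is therefore solvable exactly in quasi-polynomial time, however large the costs and deviations are.

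*Keywords:* robust optimization, lot-sizing, weighted tardiness, budget uncertainty, lower bounds

## 1. Introduction

We consider $n\ge 2$ periods, indexed by $[n]=\{1,\dots,n\}$. Period $i$ has a nominal demand $\bar p_i$, a deviation $\hat p_i$, a production $x_i$, a unit backlog cost $b_i$ and a unit holding cost $s_i$, all non-negative integers written in binary. In scenario $\delta\in\{0,1\}^n$, the net backlog after period $i$ and the total cost are

$$t_i(\delta)=\sum_{j\in[i]}(\bar p_j+\delta_j\hat p_j-x_j),\qquad \tau(\delta)=\sum_{i\in[n]}\max\bigl(b_it_i(\delta),-s_it_i(\delta)\bigr).$$

We are also given a set $K\subseteq[n]$ of $k$ periods, with $n\in K$, and a positive integer $\Gamma_i$ for each of them. A scenario is feasible if it satisfies the *nested budgets*

$$\sum_{j\in[i]}\delta_j\le\Gamma_i,\qquad i\in K. \tag{1}$$

We write $\Gamma=\Gamma_n$ and assume $\Gamma\le n$. The *separation problem* is to compute the maximum $R(x)$ of $\tau(\delta)$ subject to (1). When $s=0$, this amounts to computing the worst-case total weighted tardiness of a job sequence without release dates. The *min-max problem* is to minimize $\kappa^\top x+R(x)$ over real $x\ge0$, for given unit production costs $\kappa\ge 0$.

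Following Malheiros et al. [1], let $F(i,\gamma,\beta)$ be the maximum of the cost of the first $i$ periods plus $\beta\, t_i(\delta)$. The maximum is over the $\delta\in\{0,1\}^i$ that satisfy the budgets of $K\cap[i]$ and have at most $\gamma\le\Gamma$ deviations. Then

$$F(i,\gamma,\beta)=\max_{\delta'\in\{0,1\},\,\delta'\le\gamma}\ \max_{y\in\{b_i,-s_i\}}F(i-1,\gamma-\delta',\beta+y)+(\beta+y)(\bar p_i+\delta'\hat p_i-x_i), \tag{2}$$

where $F(0,\cdot,\cdot)=0$ and $\gamma$ is first replaced by $\min(\gamma,\Gamma_i)$ if $i\in K$. This computes $R(x)=F(n,\Gamma,0)$ in $O(n\Gamma B)$ operations, where $B=\sum_i(b_i+s_i)$. For $k=1$, it is the algorithm outlined in [1, Remark 1]. We ask how far the factor $B$ can be reduced.

### 1.1. Motivation

The separation problem is solved at every iteration of scenario generation algorithms for robust lot-sizing. Nested budgets come from the inventory model of Bertsimas and Thiele [2]. Bienstock and Özbay [3] solve the corresponding min-max problem by decomposition, using dynamic and mixed-integer programming for the separation. For a single budget, Agra et al. [4] give an algorithm that is pseudo-polynomial in the deviations, and an approximation scheme. Recursion (2) moves the pseudo-polynomial dependence from the deviations to the costs, and enumerating the scenarios takes $n^{O(\Gamma)}$ operations.

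All these exact methods are exponential in the worst case. To our knowledge, neither a better exact bound nor a hardness proof was available, for one budget or for nested ones. The hardness of maximizing general sums of convex piecewise linear functions, see [5], does not settle the case of prefix sums. The results of [6] concern another model, in which the deviations apply directly to cumulative demands.

### 1.2. Contributions

Section 2 gives the lower bounds. When $k$ is part of the input, the separation and min-max problems are $\mathcal{NP}$-hard, so the factor $B$ cannot be replaced by a polynomial in the input size unless $\mathcal P=\mathcal{NP}$. Two further bounds are unconditional. The convex function $F(n,\Gamma,\cdot)$ can have $(n/k)^k$ linear pieces, and for $k=n/2$ a linear formulation of $R$ may need $2^{\Omega(\sqrt n)}$ inequalities.

Sections 3 and 4 show that the bound on the pieces is nearly tight: there are never more than $n^{O(k\log 2\Gamma)}$, and $R(x)$ can be computed with that many operations. In the setting of [1, 4], where $k=1$, this replaces the pseudo-polynomial running times by $n^{O(\log 2\Gamma)}$. The separation problem with fixed $k$ is thus not $\mathcal{NP}$-hard unless all of $\mathcal{NP}$ can be solved in quasi-polynomial time. We leave open whether it is polynomial for $k=1$.

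Our reduction expresses a squared subset sum, as is done for half-products in [7]. The upper bound borrows the threshold on deviations of Bertsimas and Sim [8], the halving argument of Gusfield [9] for parametric shortest paths, and a lemma of Goemans [10]. Gusfield's theorem itself does not apply, because our objective is not additive along a path. The main new step is Proposition 8, which shows that only polynomially many optimal solutions share any given threshold.

## 2. Lower bounds with nested budgets

All results of this section use one construction. We are given an integer target $T\ge0$ and, for each $h\in[k]$, a list of $m\ge2$ integers $a_{h,1}>\dots>a_{h,m}=0$. Let

$$a_{h,m+1}=0,\qquad A=1+\max\Bigl(T,\sum_{h\in[k]}a_{h,1}\Bigr),\qquad M=5A.$$

We create $k$ consecutive segments of $m$ periods, so $n=km$, and denote by $(h,r)$ the $r$-th period of segment $h$. The budgets allow at most $h$ deviations in the first $h$ segments, for each $h\in[k]$. We set $s=0$ and

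$$\bar p_{h,r}=\hat p_{h,r}=M-2a_{h,r},\qquad b_{h,r}=a_{h,r}-a_{h,r+1},\qquad d_{h,r}=hM-2A-a_{h,r}-a_{h,r+1},$$

with one exception: the last period has cost $b_n=A-T>0$. With $d_0=0$, the sequence $d$ is non-decreasing. We take $x_i=\bar p_i+d_i-d_{i-1}>0$, so that

$$t_i(\delta)=\sum_{j\in[i]}\hat p_j\delta_j-d_i.$$

For $\rho\in[m]^k$, let $\delta^\rho$ be the feasible scenario that deviates exactly in the periods $(h,\rho_h)$. Define $S_h=\sum_{g\le h}a_{g,\rho_g}$, $S(\rho)=S_k$ and $V=A^2+(A-T)^2$.

**Proposition 1.** *Every worst-case scenario is of the form $\delta^\rho$, and $\tau(\delta^\rho)=V-(S(\rho)-T)^2$.*

*Proof.* A scenario with at most $h-1$ deviations up to period $(h,r)$ satisfies

$$t_{h,r}(\delta)\le -M+4A<0. \tag{3}$$

This applies to $\delta^\rho$ when $r<\rho_h$. When $r\ge\rho_h$, we have

$$t_{h,r}(\delta^\rho)=2(A-S_h)+a_{h,r}+a_{h,r+1}>0. \tag{4}$$

Leaving the exceptional cost aside, the cost of segment $h$ telescopes to

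$$2(A-S_h)a_{h,\rho_h}+a_{h,\rho_h}^2=(A-S_{h-1})^2-(A-S_h)^2.$$

Summing over $h$ and adding the cost of the last period gives

$$\tau(\delta^\rho)=A^2-(A-S_k)^2+2(A-T)(A-S_k)=V-(S_k-T)^2.$$

Now let $\delta$ be any feasible scenario. Call segment $h$ *full* if $\delta$ has $h$ deviations in the first $h$ segments. A full segment contains a deviation, and we let $\rho_h$ be the position of its last one. For the other segments we let $\rho_h=m$, so that $a_{h,\rho_h}=0$.

If $h$ is not full or $r<\rho_h$, then (3) holds. Otherwise there are $h$ deviations up to $(h,r)$, and they include $(g,\rho_g)$ for every full $g\le h$. Their total size is at most $hM-2S_h$, so $t_{h,r}(\delta)\le t_{h,r}(\delta^\rho)$. Hence no period costs more under $\delta$ than under $\delta^\rho$.

If $\delta$ is a worst-case scenario, then $b_n>0$ forces $t_n(\delta)=t_n(\delta^\rho)>0$. Thus $\delta$ has $k$ deviations, and each of them either is the last one of a full segment or occurs at a period with $a_{h,r}=0$, that is, with $r=m$. In both cases it is a deviation of $\delta^\rho$. Therefore $\delta=\delta^\rho$. □

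The case $m=2$ encodes subsets. Write $a_h=a_{h,1}$ and identify $\rho$ with $H=\{h\mid\rho_h=1\}$, so that $S(\rho)=\sum_{h\in H}a_h$. The cost of $\delta^\rho$ is a convex function of the production plan. By (3) and (4), it is affine near $x$ with gradient $-\pi^H$, where

$$\pi^H_j=A-T+\sum_{h\in H:\ 2h-1\ge j}a_h. \tag{5}$$

**Proposition 2.** *When $k$ is part of the input, the separation problem and the min-max problem are $\mathcal{NP}$-hard, even if $s=0$. The separation problem is also W[1]-hard with parameter $k$, even if $\Gamma=k$.*

*Proof.* By Proposition 1, $R(x)=V$ if some choice of one number per list sums to $T$, and $R(x)\le V-1$ otherwise. For $m=2$, this is a reduction from Subset Sum.

For the min-max problem, take an instance of Partition with positive even integers $a_h$ of sum $2T$. Let $\kappa=(\pi^H+\pi^{[k]\setminus H})/2$, which is a positive integer vector that does not depend on $H$. If no partition exists, the plan $x$ has value at most $\kappa^\top x+V-1$. If $H$ defines a partition, then every plan $x'$ satisfies

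$$R(x')\ge V-(\pi^H)^\top(x'-x),$$

and the same holds for $[k]\setminus H$. Averaging the two inequalities gives $\kappa^\top x'+R(x')\ge\kappa^\top x+V$.

Finally, it is W[1]-hard to decide whether a graph has $k$ vertices whose closed neighborhoods partition its vertex set [11]. As in [11], read the incidence vectors of the neighborhoods as integers in base $k+1$. A sum of $k$ of them has no carries, so it has all digits equal to 1 exactly when it describes such a partition. We use these integers for each of the $k$ lists, after removing duplicates, subtracting their minimum and adjusting the target. Instances with a negative target or a single list entry are decided directly. □

**Proposition 3.** *For all $k\ge1$ and $m\ge2$, there is an instance with $n=km$, $\Gamma=k$ and $B=m^k$ in which $F(n,\Gamma,\cdot)$ has at least $B=(n/k)^k$ linear pieces.*

*Proof.* Take $a_{h,r}=(m-r)m^{h-1}$ and $T=m^k-1$. Then $A=B=m^k$, and $S$ is a bijection from $[m]^k$ onto $\{0,\dots,T\}$. Let $\beta\in\{0,\dots,T\}$. The quantity $\tau(\delta)+\beta t_n(\delta)$ is at most the cost of $\delta$ in the instance with target $T-\beta$, with equality for every $\delta^\rho$. By Proposition 1, its unique maximizer is the $\delta^\rho$ with $S(\rho)=T-\beta$. Hence $F(n,\Gamma,\cdot)$ has slope $2(A-T+\beta)$ near $\beta$, and these $m^k$ slopes are distinct. □

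We next turn to linear formulations. Avis and Tiwary [12, Corollary 2] construct, for arbitrarily large $k$, positive integers $a_1,\dots,a_k,T$ such that every extended formulation of

$$\operatorname{conv}\{\xi\in\{0,1\}^k\mid a^\top\xi=T\} \tag{6}$$

has $2^{\Omega(\sqrt k)}$ inequalities.

**Proposition 4.** *For arbitrarily large $n$, there are instances with $k=n/2$ in which every extended formulation of $E=\{(x',\theta)\mid x'\ge0,\ \theta\ge R(x')\}$ has $2^{\Omega(\sqrt n)}$ inequalities.*

*Proof.* Apply the construction with $m=2$ to the above integers, so that $R(x)=V$. Let $\Pi$ be the set of vectors $\pi$ for which

$$\theta+\pi^\top x'\ge V+\pi^\top x$$

is valid on $E$. Since $x>0$, the set $-\Pi$ is the subdifferential of $R$ at $x$. By Proposition 1 and (5), $\Pi$ is the convex hull of the vectors $\pi^H$ with $\sum_{h\in H}a_h=T$. The linear map $\pi\mapsto((\pi_{2h-1}-\pi_{2h})/a_h)_{h\in[k]}$ therefore sends $\Pi$ onto (6).

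Suppose $E$ has an extended formulation with $L$ inequalities. By Farkas' lemma, the condition $\pi\in\Pi$ is a linear system in $\pi$ and the multipliers of that formulation. Its inequalities are $L$ sign constraints and one constraint on the right-hand side. Thus (6) has an extended formulation with $L+1$ inequalities. □

**Remark 1.** *The $\mathcal{NP}$-hardness results and Proposition 4 also hold for the polytope $\{\delta\in[-1,1]^n\mid\sum_{j\le i}|\delta_j|\le\lceil i/2\rceil,\ i\in[n]\}$, which has the form used in [2, 3]. Indeed, when $s=0$ the cost is convex and non-decreasing in $\delta$. The non-negative part of this polytope is defined by an interval matrix, so its vertices are our feasible scenarios for $m=2$.*

## 3. Plans with a common threshold

We now split each period into two decisions and work with the following model. There is a sequence of $\ell\ge2$ *steps*. Step $l$ has a real coefficient $c_l$ and is either a *demand step*, with $p_l\ge0$ and $w_l=0$, or a *cost step*, with $w_l\ge0$ and $p_l=0$. A *block* $I$ is an interval of steps, and a *plan* on $I$ is a vector $z\in\{0,1\}^I$. The restriction of $z$ to the demand steps is its *pattern*, and the number of ones in the pattern is its *count*. With sums taken over $I$, let

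$$P(z)=\sum_l p_lz_l,\qquad W(z)=\sum_l w_lz_l,\qquad C(z)=\sum_l c_lz_l+\sum_{l<l'}p_lw_{l'}z_lz_{l'}.$$

To represent lot-sizing, we take $\ell=2n$, let step $2i-1$ be a demand step and step $2i$ a cost step, and set

$$p_{2i-1}=\hat p_i,\quad c_{2i-1}=-\hat p_i\sum_{j\ge i}s_j,\quad w_{2i}=b_i+s_i,\quad c_{2i}=(b_i+s_i)\,t_i(0).$$

Since $\max(b_it,-s_it)=-s_it+\max_{y\in\{0,1\}}y(b_i+s_i)t$, we have

$$\tau(\delta)=-\sum_{i\in[n]}s_it_i(0)+\max\{C(z)\mid z\text{ has pattern }\delta\}. \tag{7}$$

A plan on $I$ is *optimal at* $(u,\beta)\in\mathbb R^2$ if it is the **unique** maximizer of $C+uW+\beta P$ among the plans on $I$ with the same count. Given a plan and such a point, the *state* after step $l$ and the *marginal* of step $l$ are

$$(u_l,\beta_l)=\Bigl(u+\sum_{j\le l}p_jz_j,\ \ \beta+\sum_{j>l}w_jz_j\Bigr),\qquad \mu_l=c_l+p_l\beta_l+w_lu_l.$$

The *entry state* of the block is $(u,\beta+W(z))$, and its *exit state* is $(u+P(z),\beta)$. The marginal $\mu_l$ is the change in the objective when $z_l$ goes from 0 to 1. Its formula gives the same value when applied to the state just before step $l$.

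We say that $\lambda$ is a *threshold* if every demand step has $\mu_l>\lambda$ when $z_l=1$ and $\mu_l<\lambda$ when $z_l=0$.

**Proposition 5.** *Let $z$ be optimal at $(u,\beta)$.*

*(a) A threshold exists. Moreover, every cost step has $\mu_l>0$ when $z_l=1$ and $\mu_l<0$ when $z_l=0$.*

*(b) If $z=z^1\|z^2$, then $z^1$ is optimal at $(u,\beta+W(z^2))$ and $z^2$ is optimal at $(u+P(z^1),\beta)$. The states and marginals are unchanged.*

*(c) If a plan $z'$ on the same block has the same count and is optimal at $(u',\beta')$, then*

$$(u'-u)\bigl(W(z')-W(z)\bigr)+(\beta'-\beta)\bigl(P(z')-P(z)\bigr)\ge0. \tag{8}$$

*(d) At most $\ell+1$ plans with the pattern of $z$ are optimal at some point.*

*Proof.* Changing a cost step preserves the count, which gives the signs in (a). Moving a one from demand step $l$ to demand step $l'$ also preserves the count. It changes the objective by $\mu_{l'}-\mu_l$, because $C$ has no product of two demand variables. Hence $\mu_l>\mu_{l'}$ for all such pairs, and a threshold exists.

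Part (b) follows from $C(z^1\|z^2)=C(z^1)+C(z^2)+P(z^1)W(z^2)$. Part (c) is the sum of the two optimality inequalities. For (d), part (a) shows that, once the pattern is fixed, each cost decision is a non-decreasing function of $u$ alone. The resulting plans form a chain. □

For the rest of the section we fix $\lambda$. A *run* is a plan together with a point at which it is optimal and has threshold $\lambda$. By Proposition 5(b), a run restricts to a run on every sub-block, with the same states. The points that make a given plan a run are described by strict linear inequalities, so they form a convex set.

We count binary strings through their prefixes. In a set of strings of equal length, a prefix is *branching* if both of its one-letter extensions are prefixes too. A non-empty set has exactly one more string than it has branching prefixes. The same holds for suffixes.

**Proposition 6.** *On any block, at most $\ell^2+1$ plans have a run whose entry state has a given first coordinate $u^*$.*

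*Proof.* Let $z$ be a branching prefix of these plans, followed by step $j$. If $j$ were a cost step, its marginal $c_j+w_j(u^*+P(z))$ would determine $z_j$. So $j$ is a demand step, and $z$ is optimal at two points $(u^*,\beta)$ and $(u^*,\beta')$ with

$$c_j+p_j\beta<\lambda<c_j+p_j\beta'.$$

Then $p_j>0$, and by convexity $z$ is optimal at $(u^*,(\lambda-c_j)/p_j)$. For each $j$ and each count, at most one plan is optimal at that point. □

Fixing the other coordinate takes more work, because the entry value of $\beta$ does not determine the point at which a prefix is optimal.

**Proposition 7.** *On any block, $O(\ell^6\log\ell)$ plans have a run whose entry state has a given second coordinate $\beta^*$.*

*Proof.* We only consider runs that enter the block with $\beta^*$, and call the first coordinate of the entry state their *level*. By Proposition 5(d), it suffices to show that their patterns have $O(\ell^5\log\ell)$ branching prefixes.

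*Step 1: runs with a common prefix.* Take three runs with levels $u\le u'\le u''$, and suppose that the first and the third have the same pattern before step $j$. We claim that the second has this pattern too.

Assume inductively that the three patterns agree before a demand step $l<j$. By Proposition 5(a), each cost decision before $l$ is non-decreasing from the first run to the third. Since $\beta_l=\beta^*-\sum_{l'\le l}w_{l'}z_{l'}$, the marginal of $l$ in the second run lies between its marginals in the other two. These are on the same side of $\lambda$, so the three runs agree at $l$.

*Step 2: grouping the branching prefixes.* Consider a pattern prefix that branches at demand step $j$. Choose two runs with this prefix: a *low* run with $z_j=1$ and a *high* run with $z_j=0$. Denote their levels by $u^-$ and $u^+$, and their values of $\beta_j$ by $\beta^-$ and $\beta^+$. Then $p_j>0$ and

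$$\beta^+<(\lambda-c_j)/p_j<\beta^-. \tag{9}$$

Both runs enter with $\beta^*$. Hence some cost step $i<j$ with $w_i>0$ is set to 1 in the high run and to 0 in the low run. Let $J_1$ consist of the steps of the block before $i$, and let $J_2=\{i,\dots,j-1\}$. Let $P_1$ and $P_2$ be the values of $P$ on $J_1$ and $J_2$, which are common to the two runs. Proposition 5(a) at step $i$ gives

$$u^-<v<u^+,\qquad\text{where } v=-c_i/w_i-P_1.$$

Group the branching prefixes according to $i$, $j$ and their counts on $J_1$ and $J_2$. There are at most $\ell^4$ groups, so it remains to show that a group has $q=O(\ell\log\ell)$ members.

The intervals $[u^-,u^+]$ of a group are pairwise disjoint. Otherwise an endpoint of one would lie in another, and by Step 1 the corresponding run would have two different prefixes before $j$. We number the members so that

$$u_1^-<v_1<u_1^+<u_2^-<v_2<u_2^+<\dots<u_q^+.$$

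*Step 3: comparing two members.* Fix $r<r'$. All differences below are taken as the value for $r'$ minus the value for $r$. Let $D_1$ and $D_2$ be the differences of $P_1$ and $P_2$, so that $D_1=v_r-v_{r'}<0$.

First apply (8) on $J_1\cup J_2$ to the high run of $r$ and the low run of $r'$. The exit values of $\beta$ differ by $\beta^-_{r'}-\beta^+_r$, which is positive by (9). The values of $W$ differ by the opposite amount. Hence $D_1+D_2\ge u^-_{r'}-u^+_r>0$, that is,

$$D_2>v_{r'}-v_r. \tag{10}$$

Next take the low run of $r$ and the high run of $r'$, and let $\omega$ be the difference of their values of $W$ on $J_1$. Their values of $\beta$ at the exit of $J_1$ differ by $-\omega$. So (8) on $J_1$ reads

$$\omega\,(u^+_{r'}-u^-_r-D_1)\ge0,$$

which implies $\omega\ge0$.

Finally, consider the same two runs on $J_2$. The first coordinates of their entry states differ by

$$\eta=u^+_{r'}-u^-_r+D_1=(u^+_{r'}-v_{r'})+(v_r-u^-_r)>0.$$

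Let $e=\beta^-_r-\beta^+_{r'}$, which is positive by (9). The exit values of $\beta$ differ by $-e$, and the values of $W$ on $J_2$ differ by $e-\omega$. So (8) on $J_2$ reads $\eta(e-\omega)-eD_2\ge0$, whence $D_2\le\eta$.

Let $g_r=v_{r+1}-v_r>0$. Combining $D_2\le\eta$ with (10) and the order of the intervals, we obtain

$$v_{r'}-v_r<g_{r-1}+g_{r'}\qquad\text{for } 2\le r<r'\le q-1. \tag{11}$$

*Step 4: the gaps grow geometrically.* Assume $q\ge2$, and let $g_a$ be a smallest gap. Taking $r=a+1$ in (11) and using $g_a\le g_{a+1}$ gives

$$g_{r'}>g_{a+2}+\dots+g_{r'-1}\qquad\text{for } a+2\le r'\le q-1.$$

Thus each term of $g_{a+2},\dots,g_{q-1}$ exceeds the sum of the previous ones. Taking $r'=a$ shows the same for $g_{a-2},g_{a-3},\dots,g_1$.

We conclude with a version of Goemans' lemma [10]. If one of these two sequences has $y$ terms, its $2^y$ subset sums are distinct. Each gap is a combination of $p_1,\dots,p_\ell$ with coefficients in $\{-1,0,1\}$, so each subset sum is a combination with integer coefficients in $[-y,y]$. Hence $2^y\le(2y+1)^\ell$, which gives $y=O(\ell\log\ell)$. The two sequences contain all but at most three gaps, so $q=O(\ell\log\ell)$. □

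**Proposition 8.** *There is a bound $Q=O(\ell^7\log\ell)$, depending only on $\ell$, such that for every block and every $\lambda$, at most $Q$ plans have a run.*

*Proof.* Let $z$ be a branching suffix of these plans, preceded by step $j$. Then $z$ has two runs whose entry states put $\mu_j$ on opposite sides of $0$ if $j$ is a cost step, and of $\lambda$ if $j$ is a demand step. The entry state is an affine function of the point. By convexity, $z$ has a run that enters with first coordinate $-c_j/w_j$ in the former case, and with second coordinate $(\lambda-c_j)/p_j$ in the latter. Propositions 6 and 7 leave $O(\ell^6\log\ell)$ possibilities for each $j$. □

## 4. Dynamic programming with few budgets

We now let the threshold vary. Call a plan *useful* if it is optimal at some point. Let $N(\gamma)$ be the largest number of useful plans of count at most $\gamma$ on any one block.

**Proposition 9.** *For every integer $\gamma\ge1$, $N(\gamma)\le\ell^{O(\log2\gamma)}$, independently of the coefficients $c$, $p$ and $w$.*

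*Proof.* At most $\ell+1$ patterns have count at most 1, so $N(1)\le(\ell+1)^2$ by Proposition 5(d).

For a useful plan $z$, let $\Lambda(z)$ be the set of its thresholds over all the points at which it is optimal. This set is non-empty by Proposition 5(a). It is the projection of a set of triples $(u,\beta,\lambda)$ defined by strict linear inequalities, so it is an open interval.

A useful plan $z$ of count at most $2\gamma$ can be written as $z^1\|z^2$, with both counts at most $\gamma$. By Proposition 5(b), both parts are useful and $\Lambda(z)\subseteq\Lambda(z^1)\cap\Lambda(z^2)$.

Fix one of the at most $\ell+1$ cutting positions. Charge each pair $(z^1,z^2)$ with intersecting intervals to the member whose interval has the larger left endpoint, breaking ties arbitrarily. The intervals of the partners charged to a given plan have a common point: take one just to the right of its left endpoint, or a sufficiently negative one if that endpoint is $-\infty$. By Proposition 8, each plan is charged at most $Q$ times. Therefore

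$$N(2\gamma)\le2(\ell+1)\,Q\,N(\gamma),$$

and $\lceil\log_2\gamma\rceil$ applications of this inequality prove the result. □

With nested budgets, a deviation cannot always be moved across a period of $K$, so the two parts of a plan need not share a threshold. This is what permits the example of Proposition 3. We therefore apply Proposition 9 separately between consecutive periods of $K$.

**Proposition 10.** *With $k$ nested budgets, every function $F(i,\gamma,\cdot)$ has $n^{O(k\log2\Gamma)}$ linear pieces. The value $R(x)$ and a worst-case scenario can be computed with $n^{O(k\log2\Gamma)}$ arithmetic operations on numbers of polynomial length.*

*Proof.* Use representation (7), and add $\varepsilon2^{-l}$ to each $c_l$, where $0<\varepsilon\le1$. The data are integral, so distinct plans on a block now have distinct values of $C$. Moreover, a maximizer of the perturbed $C$ over any set of plans also maximizes the original one.

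Call a plan on steps $1,\dots,l$ feasible if it satisfies (1) for every $i\in K$ with $2i-1\le l$. For $\gamma\le\Gamma$, let $\mathcal E(l,\gamma)$ be the set of feasible plans of count $\gamma$ that, for some real $\beta$, uniquely maximize $C+\beta P$ among those plans. The lines $C(z)+\beta P(z)$ are distinct, so $\mathcal E(l,\gamma)$ lists the pieces of their upper envelope.

Cut a plan of $\mathcal E(l,\gamma)$ after step $2i$, for each $i\in K$ with $2i<l$. This gives at most $k$ blocks. Replacing the plan on one block by another of the same count preserves feasibility. As in Proposition 5(b), the restriction to each block is thus useful, and

$$|\mathcal E(l,\gamma)|\le N(\Gamma)^k=n^{O(k\log2\Gamma)}. \tag{12}$$

To bound the pieces of $F(n,\gamma,\cdot)$, choose a point $\beta$ in the interior of each piece. For $\varepsilon$ small enough, the perturbed objective $C+\beta P$ has, at each chosen point, a unique maximizer among the feasible plans of count at most $\gamma$, and this plan also maximizes the unperturbed objective. It belongs to some $\mathcal E(2n,\gamma')$ with $\gamma'\le\gamma$, and by (7) the slope of the piece is $t_n(0)+P(z)$. Distinct pieces therefore give distinct plans, and (12) applies. Truncating the instance after period $i$ gives the bound for $F(i,\gamma,\cdot)$.

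For the algorithm, take $\varepsilon=1$ and start from the empty plan. If $z\|z_l$ belongs to $\mathcal E(l,\gamma)$, as witnessed by $\beta$, then $z$ belongs to one of the sets $\mathcal E(l-1,\cdot)$, as witnessed by $\beta+w_lz_l$. Hence the sets $\mathcal E(l,\cdot)$ are obtained by extending every plan of the previous sets in both ways, discarding the extensions that violate a budget, and computing an upper envelope of lines for each count. This takes time polynomial in the sizes (12), and all numbers involved have polynomial length. Finally, we select the plan with the largest value of $C$ in the sets $\mathcal E(2n,\cdot)$. By (7), its pattern is a worst-case scenario. □

**Remark 2.** *The min-max problem is a linear program whose constraints have polynomial encoding length. After scaling a rational plan $x$ to integers, Proposition 10 provides a separation oracle for it. The ellipsoid method makes polynomially many oracle calls [13], so the min-max problem is also solvable in quasi-polynomial time for fixed $k$.*

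**Remark 3.** *Proposition 10 extends to $\delta\in\{-1,0,1\}^n$, with $|\delta_j|$ in place of $\delta_j$ in (1). Write $\delta_i=z^{\uparrow}_i+z^{\downarrow}_i-1$ using two demand steps, and count the upward steps set to 1 and the downward steps set to 0. Using both deviations in one period only wastes budget. In the definition of a threshold, compare the marginal of a downward step with $-\lambda$. Exchanging a used deviation for an unused one still proves Proposition 5(a), and the other proofs only require replacing $\lambda$ by $-\lambda$ at downward steps and taking $\ell=3n$.*
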